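# A PRODUCT FORM OF LENGTH $O(z^{3/2})$ FOR THE INVERSE OF A REAL BASIS WITH $z$ NON-ZERO ELEMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a reinversion procedure whose output is short for every sparse basis, whatever its pattern. Over the reals, or any other infinite field, a non-singular matrix with $z$ non-zero elements is a product of $O(z^{3/2})$ elementary operations, and so is its inverse. For a basis of order $N$ with $O(N)$ non-zero elements this is $O(N^{3/2})$, whereas reinversion by pivoting may need on the order of $N^2$ elements for every choice of pivots. Exact arithmetic is assumed throughout.

The construction is applied to the parametric method for quadratic programs with $n$ variables, $m>n$ constraints, and boundedly many non-zero elements in each row of the constraint matrix and the Hessian. The expected work per step, averaged over the steps, becomes $O(n^{3/2}\log n+m)$, and the storage $O(n^{3/2}+m)$. Finally, a method which stores $S$ numbers and solves systems with a generic dense matrix of order $N$ by $T$ matrix-vector products is shown to require $(2S+N)(T+1)\ge N^2$. This is sharp up to a constant factor.

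## 1. INTRODUCTION

Consider the quadratic program

$$\text{maximize}\quad c'x-\tfrac12x'Cx\quad\text{subject to}\quad Ax\le b,\ \ x\ge0,\tag{1.1}$$

with $n$ variables, $m$ constraints and a symmetric positive semi-definite matrix $C$. Grigoriadis and Ritter [11] solve it by letting $b$ and $c$ depend on a parameter. For $m>n$ they work with a basis $B$ of order $N=2n+1$. Its inverse is held in product form [7], as a list of elementary column and row matrices, each recorded by one "$\eta$-vector".

Storage and work depend on the number of non-zero elements in this list, and [11] identifies the growth of this number as the main drawback of repeated updating. The remedy is reinversion, in which a new list is computed from $B$. We ask how short the new list can be made if all that is known of $B$ is that it is sparse.

The customary reinversion pivots once on each column, in an order chosen to limit fill-in [13]. Lipton, Rose and Tarjan [12] showed that symmetric elimination is economical on graphs with small separators, and that without them quadratic fill-in may be unavoidable. Lemma 5 below gives such an example for arbitrary pivot positions. Unrestricted sequences of row operations have been studied for dense matrices over finite fields, where a logarithmic factor can be saved [1, 14]. We know of no earlier bound of the form $O(N^{2-\kappa})$, $\kappa>0$, for the product form of all matrices with $O(N)$ non-zero elements.

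Two lines of work use other representations. Dynamic inverse algorithms based on fast matrix multiplication carry out a pivot in $O(N^{1.529})$ operations [3, 4]; see [17] for recent improvements. They keep a dense array of order $N$. Closest to this paper is the work of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [8, 9], which builds on Coppersmith's block method [6]. They express the inverse of a sparse matrix through block Krylov and block Hankel matrices, so that it can be applied to a vector in about $N^{3/2}$ operations. That computation creates and discards intermediate vectors, and it does not factor the matrix into elementary operations.

Our main result (Theorem 1) is that $O(z^{3/2})$ elementary operations always suffice, with no additional rows. It follows that any matrix with $z$ non-zero elements over an infinite field can be brought to reduced row echelon form by $O(z^{3/2})$ row operations. Theorem 2 shows that a related product form can be maintained cheaply during pivoting. Apart from logarithmic factors, its bounds could also be obtained by combining [8, 9] with periodic reinversion. Theorem 3 determines the trade-off between storage and work for methods which reach an arbitrary matrix only through products with vectors.

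Several tools are borrowed. The Krylov basis, its scaling, and the induction in Lemma 1 come from [9]. The use of positions with unknown contents as scratch space is due to Ben-Or and Cleve [2]. Lemma 6 is a block form of the halving method of [5]. The proof of Theorem 3 is modelled on the compression arguments for inverting permutations [10, 16]. The new part of the construction is to generate the Krylov basis by a Gauss–Seidel sweep, which can be performed and undone in place. The Krylov coordinates are then exchanged, a few at a time, with scratch positions found inside the matrix itself.

Section 2 defines the problem and section 3 describes the construction. Section 4 discusses reinversion and updating, and section 5 the application to (1.1). The proofs are given in the final section.

## 2. THE PROBLEM

Matrices have elements in an infinite field, which is the real field where this is stated. A prime denotes transposition and $P\oplus Q$ a block diagonal matrix. All constants implied by $O(\cdot)$ are absolute.

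An *elementary operation* on a vector $x$ is one of

$$x_i\leftarrow x_i+\alpha x_j\quad(i\ne j),\qquad\qquad x_i\leftarrow\alpha x_i\quad(\alpha\ne0).\tag{2.1}$$

The *length* $\ell(B)$ of a non-singular matrix $B$ is the least number of such operations whose product is $B$. Clearly

$$\ell(B^{-1})=\ell(B')=\ell(B),\qquad \ell(PQ)\le\ell(P)+\ell(Q).\tag{2.2}$$

The length of a triangular matrix is at most its number of non-zero elements. An interchange has length at most 4, and any non-singular matrix of order $N$ has length $O(N^2)$.

An elementary row or column matrix whose $\eta$-vector has $k$ non-zero elements has length at most $k$. Conversely, each operation (2.1) is recorded by an $\eta$-vector with at most two non-zero elements. The least number of non-zero elements in a product form of $B^{-1}$ therefore lies between $\ell(B)$ and $2\ell(B)$.

Our problem is to bound $\ell(B)$ in terms of the number $z$ of non-zero elements of $B$. It is easy to add $Bx$ to a second vector with $z$ operations. Here, however, $x$ itself must be turned into $Bx$, and no second vector is available.

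We also consider a different kind of representation. A *solution scheme* for a real matrix $B$ consists of $S$ real numbers, chosen in any way after inspecting $B$, and a procedure. Given $v$, the procedure asks for at most $T$ products $Bx$ or $B'y$ and returns $B^{-1}v$. We require that the elements of each $x$ and $y$, and of the result, be algebraic over the field generated by the stored numbers, $v$ and the earlier products. This holds whenever they are obtained by arithmetic operations and roots. Product forms (with $T=0$) and exactly terminating preconditioned Krylov methods are examples.

## 3. THE ALGORITHM

Most of the work concerns the following situation. Let $s,g,r$ be positive integers with $g\le s$, and put $q=rg$. Let $F$ be a matrix of order $qs$, with $\zeta$ non-zero elements, whose leading submatrices of orders $s,2s,\dots,qs$ are non-singular. We construct a product form for $F\oplus I_{3gs}$. The last $3gs$ positions serve as scratch space. Their contents are arbitrary and must be restored.

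**The splitting.** For scalars $\varepsilon,\delta_1,\dots,\delta_q$, let $D=\delta_1I_s\oplus\dots\oplus\delta_qI_s$. Write $E=DFD=E_1+E_2$, where $E_1$ is strictly lower triangular and $E_2$ is upper triangular. The matrix

$$M=(I+\varepsilon E_1)^{-1}(I-\varepsilon E_2)\tag{3.1.1}$$

represents a Gauss–Seidel sweep and satisfies

$$\varepsilon DFD=(I+\varepsilon E_1)(I-M).\tag{3.1.2}$$

If $M$ is non-singular, then $M$ and $M^{-1}$ have length $O(\zeta)$. The only factor in (3.1.2) which still needs a product form is $I-M$.

**The coordinates.** Let $u=(I_s,\dots,I_s)'$, a $(qs,s)$-matrix, and put

$$K=(u,Mu,\dots,M^{q-1}u),\qquad L=(u,M'u,\dots,(M')^{q-1}u)',\tag{3.2.1}$$

$$h_k=u'M^ku,\qquad H=LK=(h_{i+j})_{0\le i,j<q}.\tag{3.2.2}$$

The scalars are called *admissible* if they are non-zero and $M$ and $H$ are non-singular. Lemma 1 shows that a random choice is likely to be admissible. In that case $K$ and $L$ are non-singular, so $(s,s)$-matrices $G_i$ and $W_i$ are defined uniquely by

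$$M^qu=\sum_{i=0}^{q-1}M^iuG_i,\qquad (0,\dots,0,I_s)K^{-1}=\sum_{i=0}^{q-1}W_i\,u'M^i.\tag{3.3}$$

The *coordinates* of a $qs$-vector $v$ are the $s$-vectors $p_0,\dots,p_{q-1}$ which make up $K^{-1}v$. With $p_{-1}=0$, the coordinates of $Mv$ are

$$p_{i-1}+G_ip_{q-1},\qquad i=0,\dots,q-1.\tag{3.4}$$

Put $\bar G_i=G_0+\dots+G_i$. The following assignments, performed in order, produce $p_i-p_{i-1}-G_ip_{q-1}$, the coordinates of $(I-M)v$:

$$p_i\leftarrow p_i-\bar G_ip_{q-1},\qquad i=0,\dots,q-2,\tag{3.5.1}$$

$$p_{q-1}\leftarrow(I-\bar G_{q-1})p_{q-1},\tag{3.5.2}$$

$$p_i\leftarrow p_i-p_{i-1},\qquad i=q-1,\dots,1.\tag{3.5.3}$$

Since $I-M$ is non-singular, so is $I-\bar G_{q-1}$. Thus (3.5) amounts to $O(qs^2)$ elementary operations on the coordinates. It remains to gain access to them.

Divide the coordinates into $r$ *groups*. Group $a$, for $0\le a<r$, consists of $p_{q-1-ag-i}$, $i=0,\dots,g-1$, in this order. Let $J_a$ be the corresponding $gs$ rows of $K^{-1}$, and $K_a$ the corresponding columns of $K$.

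**Transfers and exchanges.** The vector on which we operate has a *main part* $v$ with $qs$ positions and three *auxiliary parts* with $gs$ positions each. A *transfer* with matrix $\Phi$ adds $\Phi$ times one part to another part. It leaves everything else unchanged, whatever the contents. Its *cost* is its length as a transformation of the whole vector.

Let $t$ be an auxiliary part. By Lemma 3, each of the transfers

$$t\leftarrow t+J_av,\qquad v\leftarrow v-K_at,\qquad t\leftarrow t+J_av\tag{3.6}$$

costs $O(q(\zeta+s^2))$. We have $J_aK_a=I$, and $J_bK_a=0$ for $b\ne a$. Hence the sequence (3.6) moves group $a$ into $t$, puts the negative of the old $t$ into group $a$, and changes no other group. We call it an *exchange*.

Any batch of operations involving at most two groups can now be carried out. We exchange these groups with auxiliary parts, perform the batch there, and undo the exchanges. The groups are transformed as desired, and the auxiliary parts recover their original contents.

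For a given non-singular matrix $B$ the construction may be summarized as follows.

**Step 0.** Pivot on a set of independent sparse rows and columns, reducing $B$ to $X\oplus I_w$ (Lemma 4). If $w$ is too small for Theorem 1A, use ordinary elimination and terminate.

**Step 1.** Choose $s,g,r$ for $X$ by (6.4). Use part of $I_w$ to enlarge $X$ to order $qs$, and permute rows to obtain $F$. Take the auxiliary parts from the rest of $I_w$.

**Step 2.** Draw $\varepsilon,\delta_1,\dots,\delta_q$ until they are admissible. Compute the $G_i$ and $W_i$.

**Step 3.** Cut (3.5) into $O(r)$ consecutive batches, each involving at most two groups. Enclose each batch between its exchanges and their inverses.

**Step 4.** Adjoin the diagonal, triangular and permutation factors from (3.1.2) and Steps 0 and 1. This gives a list for $B$. Reverse it and invert each operation to obtain a list for $B^{-1}$.

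## 4. COMPUTATIONAL ASPECTS

Step 0 is needed only if no additional positions are allowed. A program can afford $O(N)$ of them, and the construction then becomes shorter and faster. In this section $B$ is real.

**Reinversion.** We apply the construction to the symmetric matrix

$$\hat B=\begin{pmatrix}I&B\\B'&0\end{pmatrix}.\tag{4.1}$$

Its leading minor of order $N+k$ is, up to sign, the Gram determinant of the first $k$ columns of $B$. Hence all its leading minors are non-zero, and no row permutation has to be found. The lower half of $\hat B^{-1}\binom v0$ is $B^{-1}v$, and the upper half of $\hat B^{-1}\binom0v$ is $(B')^{-1}v$. One list thus serves for both the forward and the backward transformation.

We take $r=1$. The list then has $O(N\sqrt z)$ operations and is found with $O(Nz\log N)$ expected work (Theorem 2).

**Updating.** Replacing a column of $B$ by $a$ multiplies $B$ on the right by the elementary column matrix formed from $B^{-1}a$. Replacing a row by $a'$ multiplies $B$ on the left by the elementary row matrix formed from $a'B^{-1}$. Each replacement therefore needs one transformation and adds one $\eta$-vector of $N$ elements. We reinvert after every $\lceil\sqrt z\rceil$ replacements.

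**Remark 4.1.** Work is counted in exact arithmetic operations, and storage in numbers. Krylov bases can be very ill-conditioned, and we make no claim about behavior in fixed precision. The random choices affect only the running time, never the correctness of the result.

## 5. APPLICATION TO PARAMETRIC PROGRAMS

Suppose that $m>n$ and that each row of $A$ and $C$ in (1.1) has at most $\kappa$ non-zero elements, where $\kappa\ge1$. A working basis of [11] is made up of part of $C$, parts of $n+1$ "current" rows of $A$ and their transposes, and unit vectors. It therefore has $z=O(\kappa n)$ non-zero elements, regardless of $m$. The initial basis is diagonal.

One parametric step, including the procedures used for a zero pivot, requires:

- a bounded number of forward and backward transformations;
- a bounded number of products with the remaining rows of $A$;
- ratio tests on $O(m)$ numbers;
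- at most one row replacement and two column replacements.

By Theorem 2, the first $k$ steps take

$$O\big(k(\sqrt\kappa\,n^{3/2}\log n+\kappa m)\big)\tag{5.1}$$

operations in expectation. The storage beyond the data is $O(\sqrt\kappa\,n^{3/2}+m)$. Post-optimality analysis continues with steps of the same kind, so the same bounds cover it. The number of steps is unaffected by the representation and is not estimated here.

## 6. THEORETICAL JUSTIFICATION OF THE METHOD

Lemmas 1–3 use the notation of section 3. The leading submatrix of $H$ of order $js$ is denoted by $H_j$.

**Lemma 1.** *Draw $\varepsilon,\delta_1,\dots,\delta_q$ independently and uniformly from a set of $12(qs)^4$ field elements. With probability at least $1/2$ they are admissible. If $F$ is real and symmetric, then with probability at least $1/2$ they are admissible and all of $H_1,\dots,H_q$ are non-singular.*

*Proof:* Write $K(P)$, $L(P)$, $H_j(P)$ for the matrices formed with $P$ in place of $M$. We first show by induction on $q$ that $\det K(E)$ is a non-zero polynomial in the $\delta_i$. For $q=1$ we have $K(E)=I$. For $q>1$, setting $\delta_q=0$ gives

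$$K(E)=\begin{pmatrix}\tilde u&\tilde E\tilde K\\I_s&0\end{pmatrix},$$

where the tilde refers to the leading submatrix of $F$ of order $(q-1)s$. Here $\det\tilde E\ne0$ by the assumption on $F$, and $\det\tilde K\ne0$ by induction.

The same argument applied to $F'$ gives $\det L(E)\ne0$, and hence $\det H_q(E)\ne0$. If $F$ is real and symmetric, then $H_q(E)=K(E)'K(E)$ is positive definite wherever $K(E)$ is non-singular. In this case every $\det H_j(E)$ is a non-zero polynomial.

Now $M=I-\varepsilon P$, where $P=(I+\varepsilon E_1)^{-1}E$ has polynomial elements and equals $E$ at $\varepsilon=0$. Thus $\det H_j(P)$ is non-zero whenever $\det H_j(E)$ is. The power $M^i$ is a polynomial in $P$ of degree $i$ with leading coefficient $(-\varepsilon)^i$. So $\det H_j(M)$ equals $\det H_j(P)$ times a power of $\varepsilon$. Also $\det M=\det(I-\varepsilon E_2)$ equals 1 at $\varepsilon=0$.

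Put $\nu=qs$. The elements of $M$ have degree at most $3\nu$. The product of $\varepsilon\delta_1\cdots\delta_q\det M$ and the required determinants $\det H_j$ is therefore a non-zero polynomial of degree at most $5\nu+6\nu^2q(q-1)\le6\nu^4$. The probability that a non-zero polynomial vanishes is at most its degree divided by the size of the sampling set [15]. ∎

**Lemma 2.** *Let $M$ be any matrix for which $K$ and $L$ are non-singular. For a vector $v$ with coordinates $p_i$, put*

$$y_k=u'M^kv,\qquad \omega_j=\sum_{i=0}^{q-1}W_iy_{i+j}.$$

*Let $R_0=I$ and $R_k=-G_{q-k}$ for $1\le k<q$. Then*

$$p_{q-1-j}=\sum_{k=0}^jR_k\,\omega_{j-k},\qquad 0\le j<q.\tag{6.1}$$

*Proof:* By (3.3), $\omega_j$ is the last coordinate of $M^jv$. Applying (3.4) $j$ times gives

$$\omega_j=p_{q-1-j}+G_{q-j}\omega_0+\dots+G_{q-1}\omega_{j-1}.\qquad∎$$

**Lemma 3.** *For admissible scalars, the transfer with matrix $J_a$ from the main part to an auxiliary part costs $O(q(\zeta+s^2))$. So does the transfer with matrix $K_a$ in the opposite direction.*

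*Proof:* We use three rules. First, a transfer costs at most the number of non-zero elements of its matrix. Second, the cost for $\Phi+\Psi$ is at most the sum of the costs for $\Phi$ and $\Psi$. Third, for distinct parts $x,t,t^*$, the sequence

$$t\leftarrow t-\Phi t^*,\quad t^*\leftarrow t^*+\Psi x,\quad t\leftarrow t+\Phi t^*,\quad t^*\leftarrow t^*-\Psi x\tag{6.2}$$

is the transfer $t\leftarrow t+\Phi\Psi x$. The cost for $\Phi\Psi$ is thus at most twice the sum of the two costs. A transfer restores every part except its target, so (6.2) may be nested without further parts.

(a) *A transfer between auxiliary parts costs $O(gs^2)$ if its matrix is block Toeplitz with blocks of order $s$.*

Let the $(i,l)$ block be $V_{l-i}$. Choose $2g-1$ distinct non-zero scalars $\tau_k$. Solving a Vandermonde system gives $(s,s)$-matrices $Z_k$ with $V_e=\sum_k\tau_k^eZ_k$ for $|e|<g$. Hence

$$V_{l-i}=\sum_k\tau_k^{-i}\,Z_k\,\tau_k^{l}.$$

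The matrix is therefore a sum of $2g-1$ products of three factors: a block column of multiples of $I_s$, the matrix $Z_k$, and a block row of multiples of $I_s$. Fill these out with zeros to order $gs$. Each has at most $s^2$ non-zero elements, because $g\le s$. By two nested uses of (6.2), each product costs $O(s^2)$.

(b) Call a *filter* any map

$$v\mapsto\Big(\sum_{e=0}^{2q-1}V_e\,y_{e+i}\Big)_{i=0,\dots,g-1}$$

with fixed $(s,s)$-matrices $V_e$. *The transfer of a filter from the main part to an auxiliary part costs $O(q(\zeta+s^2))$.*

Let $Y$ be the map $v\mapsto(y_0,\dots,y_{g-1})$. To transfer it, for $l=0,\dots,g-1$ add $u'v$ to block $l$ of the target and replace $v$ by $Mv$. Then restore $v$ by $g$ applications of $M^{-1}$. This costs $O(g\zeta)$.

A filter equals $\sum_{c=0}^{2r}\Phi_cYM^{cg}$. Here $\Phi_c$ is the block Toeplitz matrix with $(i,l)$ block $V_{cg+l-i}$, and $V_e=0$ outside its range. For $c=0,\dots,2r$, transfer $\Phi_cY$ and replace $v$ by $M^gv$. At the end restore $v$. By (a) and (6.2), each value of $c$ accounts for $O(g\zeta+gs^2)$ operations, which proves (b).

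(c) Put $j=ag+i$ in (6.1) and split the sum after $k=ag$:

$$p_{q-1-ag-i}=\sum_{k=0}^{ag}R_k\,\omega_{(ag-k)+i}+\sum_{l=0}^{i-1}R_{ag+i-l}\,\omega_l,\qquad 0\le i<g.\tag{6.3}$$

The limits and coefficients of the first sum do not depend on $i$. Substituting the definition of $\omega$ therefore shows that it is a filter. The second sum is a block Toeplitz matrix applied to $(\omega_0,\dots,\omega_{g-1})$, which is also a filter. The assertion for $J_a$ follows from (a), (b) and (6.2).

(d) To transfer $K_a$ from a part with blocks $t_0,\dots,t_{g-1}$, first replace $v$ by $M^{-q}v$. Then, for $j=0,\dots,q-1$, replace $v$ by $Mv$, and add $ut_i$ if $j=ag+i$ with $0\le i<g$. The result is $v+\sum_iM^{q-1-ag-i}ut_i=v+K_at$, and the cost is $O(q\zeta)$. ∎

**Lemma 4.** *Let $B$ be non-singular of order $N$ with $z$ non-zero elements, and let $w=\lfloor N^2/(10z)\rfloor$. There is a non-singular matrix $X$ of order $N-w$, with at most $3z$ non-zero elements, such that*

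$$\ell(B)\le\ell(X\oplus I_w)+O(z).$$

*Proof:* Put $d=z/N\ge1$. Since $\det B\ne0$, the rows can be permuted so that no diagonal element is zero. Call distinct indices $i,j$ adjacent if $B_{ij}\ne0$ or $B_{ji}\ne0$. The degrees sum to at most $2z$, so at least $N/2$ indices have degree at most $4d$. Among these, a greedy choice gives at least $N/(2(4d+1))\ge N/(10d)$ pairwise non-adjacent indices. Place $w$ of them last. The permuted matrix is

$$\begin{pmatrix}B_{11}&B_{12}\\B_{21}&\Delta\end{pmatrix}=\begin{pmatrix}I&B_{12}\\0&\Delta\end{pmatrix}\begin{pmatrix}X&0\\0&I_w\end{pmatrix}\begin{pmatrix}I&0\\\Delta^{-1}B_{21}&I\end{pmatrix},$$

where $\Delta$ is diagonal and $X=B_{11}-B_{12}\Delta^{-1}B_{21}$. The outer factors and the permutations have length $O(z)$. The matrix $X$ has at most $z+(4d)^2w\le3z$ non-zero elements. ∎

**Theorem 1.** *Let $B$ be a non-singular matrix of order $N$ with $z$ non-zero elements, over an infinite field.*

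A) *If $w\ge4\lceil\sqrt z\rceil$, then $\ell(B\oplus I_w)=O\big((1+N/w)\,N\sqrt z\big)$.*

B) *$\ell(B)=\ell(B^{-1})=O(z^{3/2})$.*

C) *Every matrix with $z$ non-zero elements over this field, of any shape and rank, can be brought to reduced row echelon form by $O(z^{3/2})$ elementary row operations.*

*In each case the list can be found in an expected number of field operations polynomial in the dimensions.*

*Proof:* We first count the operations in section 3. The assignments (3.5.1) fall into at most $r$ batches, each involving group 0 and at most one other group. Assignment (3.5.2) involves group 0 only. The assignments (3.5.3) fall into at most $r$ batches, each involving at most two neighboring groups. Thus $O(r)$ exchanges suffice. Lemmas 1 and 3 and (3.1.2) give

$$\ell(F\oplus I_{3gs})=O\big(rq(\zeta+s^2)\big).$$

A) Choose

$$s=\lceil\sqrt z\rceil,\quad q_0=\lceil N/s\rceil,\quad g=\min\{q_0,\lfloor w/(4s)\rfloor\},\quad r=\lceil q_0/g\rceil.\tag{6.4}$$

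Since $N\le z\le N^2$, we have $1\le g\le q_0\le s\le N$. For $q=rg$ it follows that

$$N\le qs<N+gs,\qquad qs\le4N,\qquad r=O(1+N/w).$$

Permute the rows of $B\oplus I_{qs-N}$ so that all leading minors are non-zero, as Gaussian elimination shows to be possible. Call the result $F$; it has $\zeta\le4z$ non-zero elements. The enlargement and the auxiliary parts together use fewer than $4gs\le w$ positions. Finally $q(\zeta+s^2)=O(N\sqrt z)$, which proves A.

B) Take $w$ and $X$ from Lemma 4. If $w<4\lceil\sqrt{3z}\rceil$, then $N^2=O(z^{3/2})$ and ordinary elimination suffices. Otherwise A applies to $X$, and $w\ge N^2/(20z)$. Hence $1+N/w=O(z/N)$, and $\ell(X\oplus I_w)=O(z^{3/2})$.

C) Let $\rho\le z$ be the rank. Choose $\rho$ rows which meet the pivot columns of the echelon form in a non-singular submatrix. Bring them to the top by at most $\rho$ interchanges, and apply the inverse of that submatrix to them by B. At most $z$ further operations clear the pivot columns in the other rows. Those rows then vanish, since the rank is $\rho$.

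All multipliers are obtained from matrix products and linear systems of polynomial size. Step 2 is performed at most twice in expectation. ∎

The next lemma shows that no choice of pivots in the customary reinversion can match Theorem 1.

**Lemma 5.** *For every multiple $N$ of 10 there is a real non-singular matrix of order $N$, with at most $201N$ non-zero elements, for which reinversion by one pivot in each column produces at least $N^2/25$ non-zero elements in the $\eta$-vectors, whatever pivots are chosen.*

*Proof:* Choose $200N$ positions independently at random. They miss a given submatrix of order $N/10$ with probability at most $e^{-2N}$, and there are at most $4^N$ such submatrices. Hence some choice meets all of them. Add the diagonal, and fill these positions with algebraically independent numbers. The resulting matrix $B$ is non-singular.

Renumber rows and columns so that the $k$th pivot is in position $(k,k)$. Let $x^k$ be the $k$th $\eta$-vector with its elements after the $k$th replaced by zero. Its first $k$ elements form the last column of the inverse of the leading submatrix of order $k$. Hence its $k$th element is non-zero, and for $k>N/2$ the first $N/2$ rows of $B$ annihilate $x^k$.

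Suppose that $N/10$ of the vectors $x^k$ with $k>N/2$ have fewer than $N/10$ non-zero elements each. Uniting their supports one at a time, we reach a set $J$ with $N/10\le|J|<N/5$. A suitable linear combination $x$ has support exactly $J$.

In each of the first $N/2$ rows which meets $J$, the equation $(Bx)_i=0$ expresses one non-zero element of the row through the others and $x$. By algebraic independence there are at most $|J|$ such rows. Thus more than $N/10$ rows miss $J$, a contradiction. It follows that at least $2N/5$ of the $\eta$-vectors have at least $N/10$ non-zero elements each. ∎

**Lemma 6.** *Let $q\le s$. From $h_0,\dots,h_{2q-1}$ one can either find that some $H_j$ is singular or compute all $G_i$ and $W_i$, using $O(qs^3\log 2q)$ operations and $O(qs^2)$ storage.*

*Proof:* For a polynomial $P=\sum_kP^{(k)}\lambda^k$ with $(s,s)$-coefficients, put $[P]_i=\sum_kh_{i+k}P^{(k)}$. Let $P_{-1}=0$ and $P_0=I$. If $H_j$ is non-singular, there is a unique monic $P_j$ of degree $j$ with $[P_j]_i=0$ for $i<j$. Put

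$$\rho_j(\xi)=\sum_{i\ge j}[P_j]_i\,\xi^{i-j},\qquad \rho_{-1}=I.$$

The matrix $\rho_j(0)$ is the Schur complement of $H_j$ in $H_{j+1}$, so it reveals whether $H_{j+1}$ is singular. As long as no singularity occurs, the identity $[\lambda P]_i=[P]_{i+1}$ gives

$$P_{j+1}=P_j(\lambda I-\alpha_j)-P_{j-1}\beta_j,\tag{6.5.1}$$

$$\xi^2(\rho_{j+1},\rho_j)=(\rho_j,\rho_{j-1})\begin{pmatrix}I-\xi\alpha_j&\xi^2I\\-\beta_j&0\end{pmatrix}.\tag{6.5.2}$$

Here $\alpha_j,\beta_j$ are the unique matrices which make the right side of (6.5.2) divisible by $\xi^2$.

Consequently $k$ successive steps depend only on the first $2k$ coefficients of $(\rho_j,\rho_{j-1})$. We compute the product of their $k$ matrices recursively. Treat the first half of the steps, use its product to advance the truncated series, treat the second half, and multiply the two products.

Polynomial matrices of order $2s$ and degree $O(k)$, with $k\le s$, are multiplied in $O(ks^3)$ operations by evaluation and interpolation. All $\alpha_j,\beta_j$ are therefore found within the stated bounds. The same halving applied to (6.5.1) gives $P_q$ and $P_{q-1}$.

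By (3.3), $P_q=\lambda^qI-\sum_iG_i\lambda^i$ and $(W_0,\dots,W_{q-1})H=(0,\dots,0,I)$. If the computation is repeated for the sequence $h_k'$, the coefficients of $P_{q-1}\,\rho_{q-1}(0)^{-1}$ are thus the $W_i'$. ∎

**Theorem 2.** *Let $B_0,B_1,\dots$ be real non-singular matrices of order $N\ge2$, each with at most $z\le N^2$ non-zero elements. Suppose that $B_0$ is diagonal, and that each matrix arises from its predecessor by replacing one row or one column, not known in advance. In exact arithmetic, the procedure of section 4 stores $O(N\sqrt z)$ numbers and solves a system with the current matrix or its transpose in $O(N\sqrt z)$ operations. The first $k$ replacements take $O(kN\sqrt z\log N)$ operations in expectation.*

*Proof:* Take $s=\lceil\sqrt{2z}\rceil$, $q=g=\lceil2N/s\rceil\le s$ and $r=1$. Let $F=\hat B\oplus I_{qs-2N}$. This matrix is symmetric, has non-zero leading minors, and has $\zeta=O(z)$ non-zero elements. By the count in the proof of Theorem 1, its list has $O(N\sqrt z)$ operations.

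The matrices $h_0,\dots,h_{2q-1}$ are found by repeatedly applying $M$ to the $s$ columns of $u$. This takes $O(qs\zeta)=O(Nz)$ operations and $O(qs^2)$ storage. Lemma 6 then tests the $H_j$ and supplies the $G_i$ and $W_i$ in $O(Nz\log N)$ operations. By Lemma 1, at most two trials are needed in expectation.

For $r=1$, Lemma 3 uses a bounded number of block Toeplitz matrices. Their $Z_k$ are found in $O(q^3+q^2s^2)=O(Nz)$ operations. A reinversion thus has expected cost $O(Nz\log N)$ and uses $O(N\sqrt z)$ storage.

Between reinversions at most $\lceil\sqrt z\rceil$ further $\eta$-vectors accumulate. This gives the bound $O(N\sqrt z)$ for storage, for a solution, and for a single replacement. Since $B_0$ needs no reinversion, at most $k/\sqrt z$ reinversions occur during the first $k$ replacements. ∎

**Theorem 3.** *Let $B$ be a real non-singular matrix of order $N$.*

A) *If the $N^2$ elements of $B$ are algebraically independent over the rationals, as they are for almost all $B$, then every solution scheme for $B$ satisfies*

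$$(2S+N)(T+1)\ge N^2.$$

B) *For every $B$ and every $s$ with $1\le s\le N$, there is a solution scheme with $S=O(Ns)$ and $T=O(N/s)$.*

*Proof:* A) We run the scheme on several unit vectors in succession. At any moment, let $\mathbb K$ be the field of real numbers algebraic over the stored numbers and all products received so far. Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors so far multiplied by $B$ and by $B'$, with dimensions $\rho$ and $\sigma$. These vectors and their products have elements in $\mathbb K$. Put

$$\Pi=\operatorname{trdeg}_{\mathbb Q}\mathbb K+(N-\rho)(N-\sigma).\tag{6.6}$$

Initially $\Pi\le S+N^2$. At all times $\Pi\ge N^2$. Indeed, extend bases of $\mathcal X$ and $\mathcal Y$ over $\mathbb K$ by unit vectors. Then $B$ is determined rationally over $\mathbb K$ by the $(N-\rho)(N-\sigma)$ numbers $y'Bx$ in which both $x$ and $y$ are added vectors.

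No product increases $\Pi$. If $x\in\mathcal X$, the elements of $Bx$ already lie in $\mathbb K$. If $x\notin\mathcal X$, the second term of (6.6) falls by $N-\sigma$. The first rises by at most $N-\sigma$, because $Bx$ satisfies $\sigma$ independent linear equations $y'(Bx)=(B'y)'x$ over $\mathbb K$. Products with $B'$ are treated symmetrically.

Put $\tau=T+1$ and $k=\lfloor N/\tau\rfloor$. In round $j=1,\dots,k$, choose a unit vector $v\notin B\mathcal X$, run the scheme on it, and then multiply the result by $B$. Each round uses at most $\tau$ products, so $\rho<N$ at its start and such a $v$ exists.

At the end of the round $v\in B\mathcal X$. Consider the product $Bx$ at which this first becomes true. Just before it, we have $x\notin\mathcal X$ and $\rho+\sigma\le j\tau-1$, and $Bx$ lies in the span of $B\mathcal X$ and $v$. Thus $Bx$ is a combination of $\rho+1$ vectors over $\mathbb K$, and the transcendence degree rises by at most $\rho+1$. At this product $\Pi$ falls by at least

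$$N-\sigma-\rho-1\ge N-j\tau.$$

Summing over the rounds, and writing $N=k\tau+e$ with $0\le e<\tau$, we obtain

$$S\ge\sum_{j=1}^k(N-j\tau)=\frac{N^2}{2\tau}-\frac N2+\frac{e(\tau-e)}{2\tau}\ge\frac{N^2}{2\tau}-\frac N2.$$

B) This part is essentially the representation of [8, 9]. Let $q=\lceil N/s\rceil$ and $F=B'B\oplus I_{qs-N}$. Take $M=DFD$ in place of (3.1.1). The first part of the proof of Lemma 1 provides non-zero $\delta_i$ for which $K$ and $L$ are non-singular. Store the $\delta_i$, $G_i$ and $W_i$, which are $O(Ns)$ numbers.

By Lemma 2, the coordinates of a vector are found with $O(q)$ products by $M$. Solving (3.4), which involves only the $G_i$, gives the coordinates of its image under $M^{-1}$. That image is recovered by Horner's rule with $O(q)$ further products. This applies $(B'B)^{-1}$, and $B^{-1}v=(B'B)^{-1}B'v$. ∎

**Remark 6.1.** Charge one unit for each stored number and $z$ units for each product, where $N\le z\le N^2$. By Theorem 3, the least charge attainable for all matrices is of order $N\sqrt z$, the quantity which appears in Theorems 1A and 2. A method which treats the basis as an arbitrary operator cannot, therefore, improve the exponent $3/2$. The matrices in Theorem 3A are dense, however, so that theorem is not a lower bound on $\ell(B)$ for sparse $B$. Whether the exponent in Theorem 1B is best possible remains open.

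## REFERENCES

1. Andrén, D., Hellström, L. and Markström, K., "On the Complexity of Matrix Reduction over Finite Fields," Advances in Applied Mathematics, Vol. 39, pp. 428-452, 2007.

2. Ben-Or, M. and Cleve, R., "Computing Algebraic Formulas Using a Constant Number of Registers," SIAM Journal on Computing, Vol. 21, pp. 54-58, 1992.

3. Brand, J. van den, "Unifying Matrix Data Structures: Simplifying and Speeding up Iterative Algorithms," Symposium on Simplicity in Algorithms, 2021; arXiv:2010.13888.

4. Brand, J. van den, Nanongkai, D. and Saranurak, T., "Dynamic Matrix Inverse: Improved Algorithms and Matching Conditional Lower Bounds," Proceedings of FOCS, 2019; arXiv:1905.05067.

5. Brent, R. P., Gustavson, F. G. and Yun, D. Y. Y., "Fast Solution of Toeplitz Systems of Equations and Computation of Padé Approximants," Journal of Algorithms, Vol. 1, pp. 259-295, 1980.

6. Coppersmith, D., "Solving Homogeneous Linear Equations over GF(2) via Block Wiedemann Algorithm," Mathematics of Computation, Vol. 62, pp. 333-350, 1994.

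7. Dantzig, G. B. and Orchard-Hays, W., "The Product Form for the Inverse in the Simplex Method," Mathematical Tables and Other Aids to Computation, Vol. 8, pp. 64-67, 1954.

8. Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A. and Villard, G., "Solving Sparse Rational Linear Systems," Proceedings of ISSAC, pp. 63-70, 2006.

9. Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A. and Villard, G., "Faster Inversion and Other Black Box Matrix Computations Using Efficient Block Projections," Proceedings of ISSAC, pp. 143-150, 2007.

10. Gennaro, R. and Trevisan, L., "Lower Bounds on the Efficiency of Generic Cryptographic Constructions," Proceedings of FOCS, pp. 305-313, 2000.

11. Grigoriadis, M. D. and Ritter, K., "A Parametric Method for Semi-Definite Quadratic Programs," Computer Sciences Technical Report #14, University of Wisconsin, 1968.

12. Lipton, R. J., Rose, D. J. and Tarjan, R. E., "Generalized Nested Dissection," SIAM Journal on Numerical Analysis, Vol. 16, pp. 346-358, 1979.

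13. Markowitz, H. M., "The Elimination Form of the Inverse and Its Application to Linear Programming," Management Science, Vol. 3, pp. 255-269, 1957.

14. Patel, K. N., Markov, I. L. and Hayes, J. P., "Optimal Synthesis of Linear Reversible Circuits," Quantum Information and Computation, Vol. 8, pp. 282-294, 2008.

15. Schwartz, J. T., "Fast Probabilistic Algorithms for Verification of Polynomial Identities," Journal of the ACM, Vol. 27, pp. 701-717, 1980.

16. Yao, A. C., "Coherent Functions and Program Checkers," Proceedings of STOC, pp. 84-94, 1990.

17. "Subquadratic Time Matrix Multiplication Data Structures Beyond the Dual Exponent, with Applications," preprint, arXiv:2612.46974.
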